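\documentclass[a4paper,10pt]{article}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}

\title{A Short Equivalence Proof for Nonnegative Sparse Regression
Models with Self Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable nonnegative matrix factorization can be sought by
minimizing either the sum of the row maxima of a coefficient matrix, or
its trace under the constraint that each row attains its maximum on the
diagonal. Gillis and Luce showed that these two convex models are
equivalent, by analyzing their optimal solutions. In this paper we
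derive the equivalence from a single substitution, which applies to
every feasible matrix and is verified in three lines. The proof
corrects a scaling factor in the original argument, and it covers the
Frobenius norm and the induced $\ell_1$ norm, which the original
statement does not. We also give a short proof of the second theorem of
Gillis and Luce, on the cost of projecting onto their feasible
polyhedron.
\end{abstract}

\paragraph*{Keywords} Separable nonnegative matrix factorization, self
dictionary, row sparsity, trace minimization, Euclidean projection.

\section{Introduction}

Given a data matrix $M \in \R^{m,n}$, we would like to find a few of
its columns whose nonnegative combinations come close to all the
others. In matrix form, we look for a nonnegative $X \in \R^{n,n}$ with
few nonzero rows and
\begin{equation*}
    M \approx MX ,
\end{equation*}
so that $M$ serves as its own dictionary. This is the task that remains
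of nonnegative matrix factorization (NMF) once the data are assumed to
be \emph{separable}~\cite{AGKM12}. It arises, for example, in
hyperspectral unmixing and in topic modeling.

\subsection{Two Convex Models with Self Dictionary}

Fix a matrix norm $\norm{\cdot}$ and a tolerance $\epsilon \ge 0$.
Following Esser et al.~\cite{EMO12}, one can promote row sparsity
through $\norm{X}_{1,\infty} = \sum_i \max_j |X_{ij}|$, which gives the
model
\begin{equation} \label{eq:max}
    \min_{X \in [0,1]^{n,n}} \; \norm{X}_{1,\infty}
    \quad \text{s.t.} \quad \norm{M - MX} \le \epsilon .
\end{equation}
The effect of noise on this approach was studied by Fu and
Ma~\cite{FM16}. A second model goes back to Bittorf et
al.~\cite{BRRT12}. In the form analyzed in~\cite{GL14}, it reads
\begin{equation} \label{eq:trace}
    \min_{X \in [0,1]^{n,n}} \; \trace(X)
    \quad \text{s.t.} \quad \norm{M - MX} \le \epsilon, \quad
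    X_{ij} \le X_{ii} \;\; \forall i,j .
\end{equation}

Gillis and Luce~\cite[Th.~2]{GL18} showed that \eqref{eq:max} and
\eqref{eq:trace} are equivalent for every \emph{column wise} norm
\begin{equation} \label{eq:colwise}
    \norm{A} = \sum_{j=1}^n \alpha_j \norm{A(:,j)}_c ,
\end{equation}
where the weights $\alpha_j$ are positive and $\norm{\cdot}_c$ is a
vector norm.\footnote{The first model is introduced in~\cite{GL18} with
the $\ell_q$ norms of the rows, and the equivalence is proved there for
$q = \infty$. It fails for $1 \le q < \infty$: if $M = [1 \;\; 1]$ and
$\epsilon = 0$, the rows of a feasible $X$ add up to $(1,1)$, so their
$\ell_q$ norms add up to at least $2^{1/q}$, whereas \eqref{eq:trace}
has a feasible point of trace one. Throughout, we refer to the arXiv
version of~\cite{GL18}.} Theirs is the only earlier proof that we know
of. They also proved that the projection needed to apply a gradient
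method to a weighted version of \eqref{eq:trace} costs
$\mathcal{O}(n^2 \log n)$ operations~\cite[Th.~4]{GL18}.

\subsection{Contribution and Outline of the Paper}

We reprove both theorems of~\cite{GL18} without relying on any result
from the literature.
\begin{itemize}
\item In section~\ref{sec:equiv}, we obtain the equivalence of
\eqref{eq:max} and \eqref{eq:trace} by rescaling the columns of $I-X$.
This is our main contribution. No property of optimal solutions has to
be established along the way, and the proof applies to more norms
than~\eqref{eq:colwise}.

\item In section~\ref{sec:weighted}, we carry the equivalence over to
the model for unnormalized data, and we obtain the projection theorem
from an explicit formula. The ingredients of that formula are known,
and we claim only a shorter derivation.
\end{itemize}

\section{Equivalence of the Models \eqref{eq:max} and \eqref{eq:trace}}
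\label{sec:equiv}

The residual $M - MX = M(I-X)$ is linear in $I - X$. Shrinking a column
of $I-X$ therefore shrinks the same column of the residual. It also
raises one diagonal entry of $X$ and lowers the other entries of that
column, which can only help to satisfy $X_{ij} \le X_{ii}$. We shrink
each column until its diagonal entry reaches the original maximum of
the corresponding row. That is, for $X \in [0,1]^{n,n}$ with row maxima
$d_i = \max_j X_{ij}$, we put
\begin{equation} \label{eq:Y}
    Y = I - (I-X)\Lambda, \qquad
    \Lambda = \diag(\lambda_1,\dotsc,\lambda_n), \qquad
    \lambda_i = \frac{1-d_i}{1-X_{ii}},
\end{equation}
with $\lambda_i = 1$ if $X_{ii} = 1$.

All we need from the norm is that
\begin{equation} \label{eq:mono}
    \norm{A \Lambda} \le \norm{A}
    \quad \text{for all $A$ and all diagonal $\Lambda$ with entries in
    $[0,1]$.}
\end{equation}
Every column wise norm has this property, since in that case
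$\norm{A\Lambda} = \sum_j \lambda_j \alpha_j \norm{A(:,j)}_c$. The
following statement thus contains \cite[Th.~2]{GL18}.

\begin{theorem} \label{thm:equiv}
Let $M \in \R^{m,n}$ and $\epsilon \ge 0$, and let $\norm{\cdot}$
satisfy~\eqref{eq:mono}. Then
\begin{itemize}
\item the models \eqref{eq:max} and \eqref{eq:trace} have the same
optimal value,
\item every minimizer of \eqref{eq:trace} is a minimizer of
\eqref{eq:max}, and
\item for every minimizer $X$ of \eqref{eq:max}, the matrix $Y$
in~\eqref{eq:Y} is a minimizer of~\eqref{eq:trace}.
\end{itemize}
\end{theorem}
\begin{proof}
The verification is given in Appendix~\ref{app:equiv}.
\end{proof}

Let us compare this with the proof in~\cite[App.~A]{GL18}, which starts
from a minimizer $X$ of~\eqref{eq:max} and treats $X = 0$ separately. A
first argument by contradiction, based on continuity, shows that the
residual constraint is active. A second one is used to show that the
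$i$th column of the residual vanishes whenever $X_{ii} < d_i$. Finally,
for each such $i$, the entry $X_{ii}$ is raised to $d_i$ and the rest
of the $i$th column is multiplied by $X_{ii}/d_i$.

The idea of raising a diagonal entry while scaling down the rest of its
column is therefore due to Gillis and Luce. Our observation is that,
with the factor $(1-d_i)/(1-X_{ii})$, this operation just rescales the
residual column, whether or not that column vanishes. The case
distinction and both arguments by contradiction are then unnecessary.
The change of factor is also needed for correctness, as the next
example shows.

\begin{example}
Let $\norm{A} = \sum_j \norm{A(:,j)}_\infty$, $\epsilon = \frac12$, and
\begin{equation*}
    M = \begin{pmatrix} 1 & 0 & \frac12 \\[2pt] 0 & 1 & \frac12
        \end{pmatrix}, \quad
    X = \frac12 \begin{pmatrix} 1&0&1 \\ 0&1&1 \\ 1&1&0 \end{pmatrix},
    \quad \text{so that} \quad
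    M - MX = \frac14 \begin{pmatrix} 1&-1&0 \\ -1&1&0 \end{pmatrix}.
\end{equation*}
Then $X$ is feasible for \eqref{eq:max} with value $\frac32$. It is a
minimizer: for any feasible $Z$, the entries $(1,1)$ and $(2,2)$ of
$M - MZ$ give
\begin{equation*}
    \tfrac12 \ge (1 - Z_{11} - \tfrac12 Z_{31})
              + (1 - Z_{22} - \tfrac12 Z_{32})
             \ge 2 - \norm{Z}_{1,\infty}.
\end{equation*}
Only the third column of $X$ has to be changed. The factor
$X_{33}/d_3 = 0$ turns it into $(0,0,\frac12)^T$, and the residual norm
grows to $\frac34 > \epsilon$. The factor $\lambda_3 = \frac12$ turns
it into $(\frac14,\frac14,\frac12)^T$, and the residual is unchanged.
\end{example}

Condition~\eqref{eq:mono} also holds for the Frobenius norm and for the
induced $\ell_1$ norm $\max_j \norm{A(:,j)}_1$, neither of which has
the form~\eqref{eq:colwise} when $n \ge 2$. The first is the norm used
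by the algorithm of~\cite{GL18}. The second is the norm used in the
robustness analysis of~\cite{GL14}, so it is the case needed to
transfer that analysis to~\eqref{eq:max}, with the row maxima of $X$ in
the role of the diagonal.

\begin{remark}
Appendix~\ref{app:equiv} shows, for every $X \in [0,1]^{n,n}$, that $Y$
has the same row maxima as $X$, attains them on its diagonal, and has
no larger residual norm. Moreover, if the columns of $I-X$ sum to zero,
so do those of $I - Y = (I-X)\Lambda$. The same proof therefore applies
if, in both models, we weight the rows in the objective, replace the
residual constraint by a penalty $\mu \norm{M-MX}^2$ with $\mu > 0$, or
require the columns of $X$ to sum to one, as in~\cite[eq.~(8)]{NFW21}.
\end{remark}

\section{Unnormalized Data and Euclidean Projection}
\label{sec:weighted}

When the columns of $M$ have different $\ell_1$ norms
$w_1,\dotsc,w_n \ge 0$, the model used in~\cite{GL18} minimizes
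$\trace(X)$ subject to $\norm{M-MX}_F \le \epsilon$ over the polyhedron
\begin{equation*}
    \Omega = \{ X \in \R_+^{n,n} \mid X_{ii} \le 1, \;
        w_i X_{ij} \le w_j X_{ii} \;\; \forall i,j \}.
\end{equation*}

\subsection{Equivalence without Column Normalization}

Suppose that $w > 0$, and let $D = \diag(w)$, $M' = MD^{-1}$ and
$X' = DXD^{-1}$. Then $X \in \Omega$ if and only if
$0 \le X'_{ij} \le X'_{ii} \le 1$ for all $i,j$. We also have
$\trace(X') = \trace(X)$ and $M - MX = (M' - M'X')D$. The norm
$A \mapsto \norm{AD}_F$ satisfies~\eqref{eq:mono} because diagonal
matrices commute. By Theorem~\ref{thm:equiv} for $M'$ and this norm,
the model over $\Omega$ is equivalent to
\begin{equation*}
    \min_{X} \; \sum_{i=1}^n \max_j \frac{w_i}{w_j} X_{ij}
    \quad \text{s.t.} \quad \norm{M-MX}_F \le \epsilon, \quad
    0 \le X_{ij} \le \frac{w_j}{w_i} \;\; \forall i,j .
\end{equation*}

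\subsection{Related Work}

Each step of the fast gradient method of~\cite{GL18} projects a matrix
onto $\Omega$. For unit weights, a sorting algorithm for this task is
given in~\cite[App.~B]{BRRT12}. For general weights, Gillis and
Luce~\cite[App.~B]{GL18} reduce the projection of a row to the
minimization of a piecewise quadratic function of one variable. They
compute one candidate for each piece and identify the right one by
testing whether it lies in its own piece. Chierchia et
al.~\cite[Prop.~3.6]{CPPP12} use the same reduction and the same kind
of test for the closely related epigraph of a weighted $\ell_\infty$
norm.

We keep this reduction, and we note that the right candidate is simply
the largest one. This device is familiar from the max--min formulas of
isotonic regression~\cite{BBBB72} and from the threshold bounds used to
project onto a simplex~\cite{C16}.

\subsection{Cost of the Projection on $\Omega$}

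With this device, there is no need to study the pieces or the active
constraints, and the projection of a row is given by one formula
(Lemma~\ref{lem:row}). It yields \cite[Th.~4]{GL18}.

\begin{theorem} \label{thm:proj}
For any $w \in \R^n_+$ and $X \in \R^{n,n}$, the point of $\Omega$
nearest to $X$ in the Frobenius norm can be found with
$\mathcal{O}(n^2 \log n)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
The formula and its cost are derived in Appendix~\ref{app:proj}.
\end{proof}

\section{Conclusion}

The equivalence of the models \eqref{eq:max} and \eqref{eq:trace} comes
from a property of their feasible sets: the
substitution~\eqref{eq:Y} moves the row maxima of any feasible matrix
to the diagonal without increasing the residual. This gives a direct
proof of the theorem of Gillis and Luce, and shows that it holds for
every norm that does not grow when columns are scaled down.

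\appendix

\section{Proof of Theorem~\ref{thm:equiv}}
\label{app:equiv}

Both feasible sets are compact and contain $I$, so both minima are
attained. A matrix that is feasible for \eqref{eq:trace} is feasible
for \eqref{eq:max} with the same objective value, because its diagonal
entries are its row maxima.

Conversely, let $X$ be feasible for \eqref{eq:max}, with row maxima
$d_i$, and let $Y = I - (I-X)\Lambda$ as in~\eqref{eq:Y}. Since
$X_{ii} \le d_i \le 1$, we have $\lambda_i \in [0,1]$ and
$\lambda_i (1 - X_{ii}) = 1 - d_i$. Hence
\begin{align*}
    Y_{ii} &= 1 - \lambda_i (1 - X_{ii}) = d_i \in [0,1], \\
    Y_{ij} &= \lambda_j X_{ij} \in [0, d_i] \quad \text{for } j \ne i, \\
    \norm{M - MY} &= \norm{(M-MX)\Lambda} \le \norm{M - MX} \le \epsilon .
\end{align*}
So $Y$ is feasible for \eqref{eq:trace}, and
$\trace(Y) = \sum_i d_i = \norm{X}_{1,\infty}$.

We can thus pass from either model to the other without changing the
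objective value. The optimal values are therefore equal, and in both
directions minimizers are sent to minimizers. \qed

\section{Proof of Theorem~\ref{thm:proj}}
\label{app:proj}

Write $s_+ = \max\{s,0\}$. The squared Frobenius norm and the
constraints of $\Omega$ both split over the rows. By symmetry, it is
enough to project the first row $x$ of $X$ onto
\begin{equation*}
    \Omega_1 = \{ z \in \R^n_+ \mid z_1 \le 1, \;
        w_1 z_j \le w_j z_1 \;\; \forall j \}
\end{equation*}
with $\mathcal{O}(n \log n)$ operations. If $w_1 = 0$, then
$\Omega_1 = [0,1] \times \R_+^{n-1}$, and we clip each coordinate.
Otherwise, put $a_j = w_j/w_1$, so that $a_1 = 1$. A coordinate with
$a_j = 0$ vanishes on $\Omega_1$ and can be dropped. After one sort, we
may thus assume that $a > 0$ and $x_2/a_2 \ge \dotsb \ge x_n/a_n$.

\begin{lemma} \label{lem:row}
Let $P_k = \sum_{j=1}^k a_j x_j$, $Q_k = \sum_{j=1}^k a_j^2$ and
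$\tau = \max_{1 \le k \le n} P_k/Q_k$. The projection $z$ of $x$ onto
$\Omega_1$ is given by
\begin{equation*}
    z_1 = \min\{\tau_+, 1\}, \qquad
    z_j = \min\{(x_j)_+, a_j z_1\} \quad \text{for } j \ge 2 .
\end{equation*}
\end{lemma}
\begin{proof}
Fix $z_1 = t \in [0,1]$. For $j \ge 2$, the point of $[0, a_j t]$
nearest to $x_j$ is $\min\{(x_j)_+, a_j t\}$, at squared distance
$(x_j - a_j t)_+^2 + (-x_j)_+^2$. The last term does not depend on $t$,
so it remains to minimize over $[0,1]$ the differentiable function
\begin{equation*}
    c(t) = (x_1 - t)^2 + \sum_{j=2}^n (x_j - a_j t)_+^2 .
\end{equation*}
For every $t \in \R$, the positive terms of the sequence
$a_j (x_j - a_j t)$, $j = 2,\dotsc,n$, come first. Their sum is
therefore the largest partial sum of that sequence, the empty sum
included. This gives
\begin{equation*}
    -\tfrac12 c'(t) = x_1 - t + \sum_{j=2}^n a_j (x_j - a_j t)_+
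                    = \max_{1 \le k \le n} (P_k - t Q_k) .
\end{equation*}
As all $Q_k$ are positive, the right-hand side is positive for
$t < \tau$ and negative for $t > \tau$. So $c$ decreases up to $\tau$
and increases afterwards, and its minimizer on $[0,1]$ is
$\min\{\tau_+,1\}$.
\end{proof}

The sort takes $\mathcal{O}(n \log n)$ operations, and the running sums
$P_k$ and $Q_k$, the maximum $\tau$ and the vector $z$ take
$\mathcal{O}(n)$ more. Summing over the $n$ rows proves
Theorem~\ref{thm:proj}. \qed

\begin{thebibliography}{10}

\bibitem{AGKM12}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra,
\emph{Computing a nonnegative matrix factorization -- provably},
in Proc. 44th ACM Symposium on Theory of Computing, 2012, pp.~145--162.

\bibitem{BBBB72}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk,
\emph{Statistical Inference under Order Restrictions}, Wiley, 1972.

\bibitem{BRRT12}
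V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp,
\emph{Factoring nonnegative matrices with linear programs},
in Advances in Neural Information Processing Systems 25, 2012.
arXiv:1206.1270.

\bibitem{CPPP12}
G.~Chierchia, N.~Pustelnik, J.-C. Pesquet, and B.~Pesquet-Popescu,
\emph{Epigraphical splitting for solving constrained convex
formulations of inverse problems with proximal tools},
arXiv:1210.5844.

\bibitem{C16}
L.~Condat,
\emph{Fast projection onto the simplex and the $\ell_1$ ball},
Math. Program., 158 (2016), pp.~575--585.

\bibitem{EMO12}
E.~Esser, M.~M\"oller, S.~Osher, G.~Sapiro, and J.~Xin,
\emph{A convex model for nonnegative matrix factorization and
dimensionality reduction on physical space},
IEEE Trans. Image Process., 21 (2012), pp.~3239--3252.

\bibitem{FM16}
X.~Fu and W.-K. Ma,
\emph{Robustness analysis of structured matrix factorization via
self-dictionary mixed-norm optimization},
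IEEE Signal Process. Lett., 23 (2016), pp.~60--64.

\bibitem{GL14}
N.~Gillis and R.~Luce,
\emph{Robust near-separable nonnegative matrix factorization using
linear optimization},
J. Mach. Learn. Res., 15 (2014), pp.~1249--1280.

\bibitem{GL18}
N.~Gillis and R.~Luce,
\emph{A fast gradient method for nonnegative sparse regression with
self-dictionary},
IEEE Trans. Image Process., 27 (2018), pp.~24--37. arXiv:1610.01349.

\bibitem{NFW21}
T.~Nguyen, X.~Fu, and R.~Wu,
\emph{Memory-efficient convex optimization for self-dictionary
separable nonnegative matrix factorization: A Frank--Wolfe approach},
arXiv:2109.11135.

\end{thebibliography}

\end{document}
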